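# Exact Smoothness Requirements for a Riemannian Trust-Region Method with Backtracking Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Yan proved that a Riemannian trust-region method that backtracks along rejected steps satisfies $\liminf_{k\to\infty}\|\operatorname{grad}f(x_k)\|=0$. They assume iterates in a compact set, uniformly Lipschitz pullback gradients, bounded radii, and $\sum_k1/M_k=\infty$, where $M_k$ is a running bound on the model Hessians. We keep the last two hypotheses, replace compactness by a lower bound on $f$, and determine how much smoothness is needed. Let $\omega(r,t)$ be a modulus of continuity of the pullback gradients for steps of length $t$ taken within distance $r$ of a base point, and consider exact subproblem solutions. If successful boundary steps enlarge the radius by a fixed factor, convergence is guaranteed if and only if $\sup_{r\ge1}\omega(r,u/r)=O(u^\nu)$ as $u\to0$ for some $\nu>0$. If backtracking is followed by a fixed-factor contraction, it is guaranteed if and only if this supremum tends to zero, which is weaker than uniform continuity. If neither rule is imposed, a uniform Lipschitz bound is necessary and sufficient. The same conditions suffice for truncated conjugate gradient steps. When the inner iteration stops at a positive relative residual, every $C^1$ objective that is bounded below is covered, provided the manifold is complete and the retraction moves points by at most a fixed multiple of the step length.

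**Keywords:** Riemannian optimization; trust-region method; line search; modulus of continuity; unbounded Hessian approximations

**MSC:** 90C30; 65K10; 90C26

## 1. Introduction

We study the problem

$$\min_{x\in\mathcal M}f(x),\tag{1}$$

in which $f$ is a continuously differentiable function on an $n$-dimensional Riemannian manifold $\mathcal M$. Eigenvalue computation, source separation and low-rank recovery all lead to problems of this form [1,2], and trust-region methods are among the standard tools for solving them [3,4].

Nocedal and Yuan [5] proposed to search along a rejected trust-region step, which saves a subproblem solve. Yuan and Yan [6] recently carried this method over to manifolds. Write $\mathcal H_k$ for the model Hessian and $M_k=1+\max_{i\le k}\|\mathcal H_i\|$. Their main result [6, Theorem 3] gives $\liminf_k\|\operatorname{grad}f(x_k)\|=0$ under the growth condition

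$$\sum_{k=0}^\infty\frac1{M_k}=\infty.\tag{2}$$

It also requires bounded radii, iterates in a compact set, uniformly Lipschitz pullback gradients, and a second-order retraction.

Condition (2) comes from the Euclidean theory. Powell [7] treated linearly growing models for objectives with uniformly continuous gradients, and the series condition appears in Toint [8]. Grapiglia, Yuan and Yuan [9] and Rieussec and Bastin [10] extended it to broad families of radius updates, and Diouane, Habiboullah and Orban [11] obtained complexity bounds for growing models. These three works assume Lipschitz gradients. Generalized smoothness is treated in [12], with model Hessians bounded in terms of the current gradient. Noll and Rondepierre [13] treat $C^1$ objectives using a Kurdyka–Łojasiewicz inequality and a modified acceptance test. We know of no earlier result that identifies the smoothness required under (2).

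Two difficulties arise. A large model Hessian can produce long steps that are almost orthogonal to the gradient, so the iterates may reach distant, rough regions while $f$ barely decreases. Backtracking along such a step can also collapse the radius. Whether the radius update contracts too aggressively is one of the questions left open in [6].

Throughout, we assume (2), bounded radii, and an objective bounded below. Our contributions are the following:

1. We remove compactness and the second-order property of the retraction. Under either of two radius rules permitted in [6], we also replace Lipschitz continuity by a Hölder or a continuity condition that may deteriorate at infinity (Theorem 2). The latter condition also weakens Powell's uniform continuity hypothesis for the classical method with bounded radii.
2. We prove that each condition is necessary for its rule, and that the Lipschitz condition is necessary if no rule is imposed (Theorem 3). The counterexamples use exact subproblem solutions in the plane. One of them shows that resetting the radius to the backtracked step length can destroy convergence where a fixed-factor contraction preserves it.
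3. For truncated conjugate gradient (TCG) steps with the usual residual test, we show that $C^1$ regularity alone suffices on a complete manifold, for the exponential map and for any retraction that moves points by at most a fixed multiple of the step length (Corollary 1).

The proofs draw on several earlier ideas. Lemma 3 refines Powell's comparison of successful and unsuccessful iterations [7]. Theorem 1 rests on identities of Hestenes and Stiefel [14], and deducing finite length from an angle condition is familiar from [13,15]. Rebjock and Boumal [16] found a different, local advantage of TCG over exact solves. Building an objective around a prescribed run follows the examples in [17,18].

## 2. Preliminaries

We omit the base point from norms and inner products.

**Definition 1** ([1]). *A retraction is a smooth map $R:T\mathcal M\to\mathcal M$ whose restrictions $R_x$ to the tangent spaces satisfy $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$.*

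The pullback $\hat f_x=f\circ R_x$ satisfies $\nabla\hat f_x(0)=\operatorname{grad}f(x)$. As in [6], the radii are bounded by some $\Delta_{\max}$. After multiplying the metric by a constant, we take $\Delta_{\max}=1$.

**Definition 2.** *A gauge is a function $\Gamma:\mathcal M\to[1,\infty)$ such that, for some constant $\kappa$,*

$$\Gamma(R_x(d))\le\Gamma(x)+\kappa\|d\|\qquad\text{whenever }\|d\|\le1.$$

*A modulus is a function $\omega:[1,\infty)\times[0,1]\to[0,\infty)$ that is nondecreasing in each variable, concave in the second, positive for $t>0$, and satisfies $\lim_{t\to0}\omega(r,t)=\omega(r,0)=0$ for each $r$. Its scaled envelope is*

$$\bar\omega(u)=\sup_{r\ge1}\omega(r,u/r)\in(0,\infty],\qquad0<u\le1.$$

We measure smoothness at $x$ by the inequality

$$\|\nabla\hat f_x(d)-\nabla\hat f_x(0)\|\le L\,(1+\|\operatorname{grad}f(x)\|)\,\omega(\Gamma(x),\|d\|),\qquad\|d\|\le1.\tag{3}$$

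If $\omega$ does not depend on $r$, then $\bar\omega(u)=\omega(1,u)$. This case contains Lipschitz, Hölder and uniformly continuous gradients. In the usual geometric settings, (3) classifies $C^1$ functions without excluding any.

**Proposition 1.** *Let $f\in C^1(\mathcal M)$.*

*(a) On any compact set, (3) holds with $\Gamma\equiv1$, $L=1$ and a modulus independent of $r$.*

*(b) Suppose that $\mathcal M$ is connected and complete, and that $\operatorname{dist}(x,R_x(d))\le\kappa\|d\|$ for $\|d\|\le1$. For any $o\in\mathcal M$, the function $\Gamma=1+\operatorname{dist}(o,\cdot)$ is a gauge, and (3) holds on all of $\mathcal M$ with $L=1$ and some modulus.*

**Proof.** In (b), $\Gamma$ is a gauge by the triangle inequality. Let $\omega_0(r,t)$ be the supremum of the left side of (3) over $\Gamma(x)\le r$ and $\|d\|\le t$. These pairs form a compact set by the Hopf–Rinow theorem. Hence $\omega_0(r,t)$ is finite and tends to zero with $t$. The function

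$$\omega(r,t)=t+\inf_{0<u\le1}\{\omega_0(r,u)+\omega_0(r,1)\,t/u\}$$

is a modulus and majorizes $\omega_0$. For (a), take the supremum over $x$ in the given compact set. □

The distance condition in (b) holds for the exponential map with $\kappa=1$.

## 3. Riemannian Trust-Region Method with Backtracking Line Search

Let $g_k=\operatorname{grad}f(x_k)$, and let $\mathcal H_k$ be any self-adjoint operator on $T_{x_k}\mathcal M$. The trial step $d_k$ is an exact or approximate solution of

$$\min_{\|d\|\le\Delta_k}\ \phi_k(d)=\langle g_k,d\rangle+\tfrac12\langle\mathcal H_kd,d\rangle.\tag{4}$$

Put

$$p_k=-\langle g_k,d_k\rangle,\qquad P_k=-\phi_k(d_k),\qquad\rho_k=\frac{f(x_k)-f(R_{x_k}(d_k))}{P_k}.$$

Following [5,6], we require that, for a fixed $\beta\in(0,1)$,

$$\min\{p_k,P_k\}\ge\beta\|g_k\|\min\{\Delta_k,\|g_k\|/M_k\}.\tag{5}$$

**Algorithm 1** (Trust-region method with backtracking [6]). Choose $x_0$, $\Delta_0\in(0,1]$, $0<c_2<c_3<1<c_1$, $\theta\in(0,1)$ and $0<\alpha_1<\alpha_2<1$. For $k=0,1,\dots$, while $g_k\ne0$:

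1. Compute $d_k$ satisfying $\|d_k\|\le\Delta_k$ and (5).
2. If $\rho_k\ge\theta$, set $s_k=d_k$. Take $\Delta_{k+1}=\Delta_k$ if $\|d_k\|<\Delta_k$, and $\Delta_{k+1}\in[\Delta_k,\min\{c_1\Delta_k,1\}]$ otherwise.
3. If $0<\rho_k<\theta$, set $s_k=d_k$ and take $\Delta_{k+1}\in[c_2\|d_k\|,c_3\Delta_k]$.
4. If $\rho_k\le0$, multiply $d_k$ repeatedly by factors in $[\alpha_1,\alpha_2]$. Let $s_k$ be the first resulting vector with $f(R_{x_k}(s_k))<f(x_k)$. Take $\Delta_{k+1}\in\{\|s_k\|,c_3\Delta_k\}$.
5. Set $x_{k+1}=R_{x_k}(s_k)$.

Step 4 terminates because $p_k>0$. We consider only infinite runs, since a finite run ends at a critical point. Iterations in $\mathcal J=\{k:\rho_k\ge\theta\}$ are called successful. With $q=\max\{c_3,\alpha_2\}<1$,

$$\Delta_k\le\Delta_{k+1}\le c_1\Delta_k\quad(k\in\mathcal J),\qquad\Delta_{k+1}\le q\Delta_k\quad(k\notin\mathcal J).\tag{6}$$

**Lemma 1** ([6, Lemma 2 and Theorem 1]). *Every global minimizer of (4) satisfies (5) with $\beta=1/4$.*

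The solver analyzed in [6] is TCG. We state it without the outer index and assume exact arithmetic.

**Algorithm 2** (TCG [1,19]). Given a tolerance $\eta\in[0,1)$, set $d^0=0$, $r_0=g$, $\delta_0=-g$. For $j=0,1,\dots$:

1. If $\langle\delta_j,\mathcal H\delta_j\rangle>0$, put $a_j=\|r_j\|^2/\langle\delta_j,\mathcal H\delta_j\rangle$ and $d^{j+1}=d^j+a_j\delta_j$.
2. If $\langle\delta_j,\mathcal H\delta_j\rangle\le0$ or $\|d^{j+1}\|\ge\Delta$, return the point $d^j+t\delta_j$, $t>0$, of norm $\Delta$.
3. Put $r_{j+1}=r_j+a_j\mathcal H\delta_j$. If $\|r_{j+1}\|\le\eta\|g\|$, return $d^{j+1}$.
4. Put $\delta_{j+1}=-r_{j+1}+(\|r_{j+1}\|^2/\|r_j\|^2)\delta_j$.

**Theorem 1.** *A step $d_k$ returned by Algorithm 2 satisfies (5) with $\beta=1/2$, and*

$$P_k\ge\frac{p_k}2,\qquad p_k\ge\frac{\eta}{\sqrt n}\,\|g_k\|\,\|d_k\|.\tag{7}$$

**Proof.** For any passes $i<j$ that are reached, the conjugate gradient relations $\langle r_i,r_j\rangle=0$ and $\langle\delta_i,\mathcal H\delta_j\rangle=0$ hold [14]. Their inductive proof needs only that the earlier denominators are nonzero. The residuals of these passes are nonzero, so the last pass has index $N<n$. Also $\|r_j\|\ge\eta\|g\|$ for $j\le N$.

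Unrolling Step 4 gives $\delta_j=-\|r_j\|^2\sum_{i\le j}r_i/\|r_i\|^2$. By orthogonality,

$$-\langle g,\delta_j\rangle=\|r_j\|^2,\qquad\eta\|g\|\,\|\delta_j\|=\|r_j\|^2\Big(\sum_{i\le j}\frac{\eta^2\|g\|^2}{\|r_i\|^2}\Big)^{1/2}\le\sqrt n\,\|r_j\|^2.$$

The output is $d=\sum_{j\le N}t_j\delta_j$, where $t_j>0$ and $t_j\langle\delta_j,\mathcal H\delta_j\rangle\le\|r_j\|^2$. Thus $p=\sum_jt_j\|r_j\|^2$, and the triangle inequality gives the second part of (7). By conjugacy,

$$\langle d,\mathcal Hd\rangle=\sum_jt_j^2\langle\delta_j,\mathcal H\delta_j\rangle\le p,$$

which gives the first part. Finally, either $t_0=\Delta/\|g\|$ or $t_0=a_0\ge1/\|\mathcal H\|$. Since $p\ge t_0\|g\|^2$, (5) follows. □

Algorithm 1 leaves several choices open. We single out three ways of making them.

- **Rule (E), expansion.** For a fixed $c_0\in(1,c_1]$, we have $\Delta_{k+1}\ge\min\{c_0\Delta_k,1\}$ whenever $k\in\mathcal J$ and $\Delta_k\le\|g_k\|/M_k$.
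- **Rule (C), fixed contraction.** Step 4 always takes $\Delta_{k+1}=c_3\Delta_k$.
- **Rule (T), truncation.** The step $d_k$ comes from Algorithm 2 with tolerance $\eta(\|g_k\|)$, where $\eta:(0,\infty)\to(0,1)$ is nondecreasing.

When $\Delta_k\le\|g_k\|/M_k$, exact and TCG steps lie on the boundary. Indeed, an interior minimizer would solve $\mathcal H_kd=-g_k$, and Algorithm 2 truncates in its first pass. For these solvers, (E) therefore holds whenever successful boundary steps enlarge the radius by a fixed factor, up to the cap. Rule (T) includes constant tolerances and the usual choice $\eta(t)=\min\{\eta_0,t^\vartheta\}$ of [1].

### The Analysis of Convergence

Fix a modulus $\omega$. We work under two assumptions.

**Assumption 1.** *The sequence $\{f(x_k)\}$ is bounded below.*

**Assumption 2.** *There are a gauge $\Gamma$ and a constant $L>0$ such that (3) holds at every iterate.*

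The hypotheses of [6] imply these with $\Gamma\equiv1$ and $\omega(r,t)=t$.

The argument is by contradiction. In Lemmas 2–4 we suppose that both assumptions hold and that, for some $\varepsilon\in(0,1]$,

$$\|g_k\|\ge\varepsilon\qquad\text{for all }k.\tag{8}$$

Constants may depend on $\varepsilon$ but not on $k$. Set $\mu=\beta\varepsilon^2/2$, $L'=2L/\varepsilon$ and $\Gamma_k=\Gamma(x_k)$. From (5),

$$\min\{p_k,P_k\}\ge\mu\|g_k\|\min\{\Delta_k,1/M_k\},\qquad\|d_k\|\ge\mu\min\{\Delta_k,1/M_k\}.\tag{9}$$

The second bound is trivial if $\|d_k\|>1/M_k$. Otherwise it follows from (5) and $P_k\le\|g_k\|\|d_k\|+\|d_k\|/2\le2\|g_k\|\|d_k\|/\varepsilon$.

Integrating (3) gives, for $\|d\|\le1$,

$$f(R_{x_k}(d))\le f(x_k)+\langle g_k,d\rangle+L'\|g_k\|\,\|d\|\,\omega(\Gamma_k,\|d\|).\tag{10}$$

Since $P_k\le p_k+M_k\|d_k\|^2/2$, it follows that

$$1-\rho_k\le\frac{\|g_k\|\,\|d_k\|}{P_k}\Big(\frac{M_k\|d_k\|}{2\varepsilon}+L'\omega(\Gamma_k,\|d_k\|)\Big).\tag{11}$$

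The next lemma replaces compactness: the iterates cannot escape faster than the models grow.

**Lemma 2.** *The sum $F=\sum_{k\in\mathcal J}\min\{\Delta_k,1/M_k\}$ is finite, and there is $K\ge1$ such that $\Gamma_k\le KM_k$ for all $k$.*

**Proof.** The values $f(x_k)$ decrease. For $k\in\mathcal J$ the decrease is at least $\theta\mu\varepsilon\min\{\Delta_k,1/M_k\}$, so $F<\infty$.

Because $\Delta_i\le1\le M_i$, we have $\Delta_i\le M_i\min\{\Delta_i,1/M_i\}$. Hence $\sum_{i<k,\,i\in\mathcal J}\Delta_i\le FM_k$. Summing (6) yields

$$\sum_{i<k}\Delta_i\le\Delta_0+q\sum_{i<k}\Delta_i+c_1FM_k.$$

As $\|s_i\|\le\Delta_i$, we obtain $\Gamma_k\le\Gamma_0+\kappa(1+c_1FM_k)/(1-q)$. □

Define

$$\tau_k=\frac1{KM_k},\qquad u_k=\frac{\Delta_k}{\tau_k},\qquad v_k=\frac{\Delta_{k+1}}{\tau_k}.$$

The sequence $\tau_k$ is nonincreasing, so $u_{k+1}\ge v_k$. Lemma 2 gives

$$\omega(\Gamma_k,u\tau_k)\le\bar\omega(u),\qquad0<u\le1.\tag{12}$$

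**Lemma 3.** *Suppose that $\bar\omega(u)\to0$ as $u\to0$.*

*(a) There is $\bar u\in(0,\varepsilon/c_1]$ such that $u_k\le\bar u$ implies $k\in\mathcal J$.*

*(b) The numbers $D_k=\log\frac{1+u_k}{1+v_k}$, $k\notin\mathcal J$, have a positive lower bound, and $\sum_{k\notin\mathcal J}\tau_kD_k<\infty$.*

*(c) For every $b>0$, we have $\sum_{k:\,u_k\ge b}\tau_k<\infty$.*

**Proof.** If $u_k\le1$, then $P_k\ge\mu\|g_k\|\Delta_k$ and $M_k\|d_k\|\le u_k$. By (11) and (12),

$$1-\rho_k\le\mu^{-1}\big(u_k/(2\varepsilon)+L'\bar\omega(u_k)\big).$$

This proves (a).

For $k\notin\mathcal J$ we now have $u_k>\bar u$ and $v_k\le qu_k$. Therefore $D_k\ge\log\frac{1+\bar u}{1+q\bar u}>0$. Consider the potential

$$\Phi_k=\tau_k\log(1+\Delta_k/\tau_k)\ge0.$$

The function $\tau\mapsto\tau\log(1+\Delta/\tau)$ is increasing, so $\Phi_{k+1}\le\tau_k\log(1+v_k)$. For $k\notin\mathcal J$ this gives $\Phi_{k+1}-\Phi_k\le-\tau_kD_k$. For $k\in\mathcal J$ it gives

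$$\Phi_{k+1}-\Phi_k\le\tau_k\log\frac{1+c_1u_k}{1+u_k}\le c_1\tau_k\min\{u_k,1\}\le c_1\min\{\Delta_k,1/M_k\}.$$

Summation yields $\sum_{k\notin\mathcal J}\tau_kD_k\le\Phi_0+c_1F$, which proves (b).

In (c), the terms with $k\notin\mathcal J$ are summable by (b). The remaining terms sum to at most $F/\min\{b,1\}$. □

We next bound how far the radius can fall in one iteration.

**Lemma 4.** *Suppose that $\bar\omega(u)\to0$ as $u\to0$. Each of the following holds for $k\notin\mathcal J$, with a constant $c\in(0,1]$.*

*(a) If $\Delta_{k+1}\ge c_2\|d_k\|$, then $v_k\ge c$.*

*(b) If $\sup_{r,\,t>0}\omega(r,t)/t<\infty$, then $v_k\ge c$.*

*(c) If $\bar\omega(u)=O(u^\nu)$ as $u\to0$ for some $\nu>0$, then $v_k\ge c(1+u_k)^{-1/\nu}$.*

**Proof.** Since $u_k>\bar u$, (9) gives $\|d_k\|\ge\mu\bar u\tau_k$. This proves (a). It also covers every update except $\Delta_{k+1}=\|s_k\|$ in Step 4.

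In that case, let $\lambda$ be the length of the last rejected multiple of $d_k$, so that $\Delta_{k+1}\ge\alpha_1\lambda$. Applying (10) to this vector and then (9), we find

$$L'\omega(\Gamma_k,\lambda)\ge\frac{p_k}{\|g_k\|\,\|d_k\|}\ge\mu\min\{1,1/u_k\}.\tag{13}$$

The right side is at least $\mu\tau_k$, because $\Delta_k\le1$ and $\tau_k\le1$. This proves (b).

For (c), let $\bar\omega(u)\le Cu^\nu$ for $u\le u_*\le1$. Either $\lambda/\tau_k>u_*$, or (12) and (13) give $L'C(\lambda/\tau_k)^\nu\ge\mu/(1+u_k)$. Both alternatives imply the claim. □

Part (c) allows $v_k$ to be arbitrarily small. On a logarithmic scale, however, the depth of the fall is at most proportional to the height from which it starts, and Lemma 3(b) controls that height.

**Theorem 2.** *Suppose that Assumptions 1 and 2 and the growth condition (2) hold. Then Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|\operatorname{grad}f(x_k)\|=0$$

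*in each of the following cases:*

*(i) $\sup_{r,\,t>0}\omega(r,t)/t<\infty$;*

*(ii) Rule (E) is used and $\bar\omega(u)=O(u^\nu)$ as $u\to0$ for some $\nu>0$;*

*(iii) Rule (C) is used and $\bar\omega(u)\to0$ as $u\to0$;*

*(iv) Rule (T) is used and $\omega$ is any modulus.*

**Proof.** If the conclusion fails, then (8) holds for some $\varepsilon$. We show that $\sum_k1/M_k<\infty$, contrary to (2). In (i)–(iii) we have $\bar\omega(u)\to0$, so Lemmas 3 and 4 apply.

*Cases (i) and (iii).* Lemma 4(b) or 4(a), respectively, gives $u_{k+1}\ge c$ for $k\notin\mathcal J$. For $k\in\mathcal J$ we have $u_{k+1}\ge u_k$. Hence $u_k\ge\min\{u_0,c\}$ for all $k$, and Lemma 3(c) gives $\sum_k\tau_k<\infty$.

*Case (ii).* By Lemma 3(c), it suffices to sum $\tau_k$ over $\mathcal S=\{k:u_k\le\bar u\}\subseteq\mathcal J$. Write $\log^+=\max\{\log,0\}$ and define

$$\Psi_k=\tau_k\log^+(1/u_k)\ge0.$$

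Then $\Psi_{k+1}\le\tau_k\log^+(1/v_k)$.

If $k\in\mathcal S$, the bound $\bar u\le\varepsilon/c_1$ gives $\Delta_k\le\|g_k\|/M_k$ and $c_0\Delta_k\le c_0u_k\le1$. Rule (E) yields $v_k\ge c_0u_k$, so

$$\Psi_{k+1}\le\Psi_k-\tau_k\log c_0.$$

If $k\in\mathcal J\setminus\mathcal S$, then $v_k\ge u_k$ and $\Psi_{k+1}\le\Psi_k$.

If $k\notin\mathcal J$ and $v_k\ge1$, then $\Psi_{k+1}=0$. If $k\notin\mathcal J$ and $v_k<1$, then $\log(1+u_k)\le D_k+\log2$. Lemma 4(c) and the positive lower bound on $D_k$ give

$$\Psi_{k+1}\le\tau_k\Big(\log\frac1c+\frac{D_k+\log2}\nu\Big)\le C'\tau_kD_k$$

for a constant $C'$. Adding these inequalities and using Lemma 3(b), we obtain

$$(\log c_0)\sum_{k\in\mathcal S}\tau_k\le\Psi_0+C'\sum_{k\notin\mathcal J}\tau_kD_k<\infty.$$

*Case (iv).* Put $\gamma=\eta(\varepsilon)/\sqrt n$. By (7), a successful iteration decreases $f$ by at least $\theta\gamma\varepsilon\|d_k\|/2$. Thus $\sum_{k\in\mathcal J}\|d_k\|<\infty$. The radius grows only when $\|d_k\|=\Delta_k$, so

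$$\Delta_{k+1}-\Delta_k\le c_1\|d_k\|\quad(k\in\mathcal J),\qquad\Delta_{k+1}-\Delta_k\le-(1-q)\|d_k\|\quad(k\notin\mathcal J).$$

Summing gives $\sum_k\|d_k\|<\infty$. Consequently $\Gamma_k$ is bounded and $\|d_k\|\to0$. For all large $k$, therefore,

$$L'\omega(\Gamma_k,\|d_k\|)\le(1-\theta)\gamma/4.$$

For such $k$, (7) and (10) show that $\rho_k>0$, so Step 4 is not used. Moreover, (7) and (11) give

$$1-\rho_k\le\frac{M_k\|d_k\|}{\gamma\varepsilon}+\frac{1-\theta}2.$$

Every large $k\notin\mathcal J$ thus satisfies $\Delta_{k+1}\ge c_2\|d_k\|\ge c_2(1-\theta)\gamma\varepsilon/(2M_k)$. Since $M_k$ is nondecreasing and successful iterations do not reduce the radius, $\inf_kM_k\Delta_k>0$. By (9), $\inf_kM_k\|d_k\|>0$ as well. The summability of $\|d_k\|$ now gives $\sum_k1/M_k<\infty$. □

Case (i) contains Theorem 3 of [6]. Combining cases (iii) and (iv) with Proposition 1 gives statements that need only $C^1$ regularity.

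**Corollary 1.** *Let $f\in C^1(\mathcal M)$, and suppose that (2) holds. Then $\liminf_k\|\operatorname{grad}f(x_k)\|=0$ in either of the following situations:*

*(a) the iterates lie in a compact set, and Rule (C) or Rule (T) is used;*

*(b) $f$ is bounded below, $\mathcal M$ and $R$ are as in Proposition 1(b), and Rule (T) is used.*

**Remark 1.** Case (ii) covers $\sum_i\|x^\top a_i\|^{1+\nu}$, $0<\nu<1$, on the Stiefel manifold, whose gradient is in general only Hölder continuous. On $\mathbb R^n$, cases (ii) and (iii) cover every $C^2$ function bounded below with $\|\nabla^2f(x)\|=O(1+\|x\|)$, since $\omega(r,t)=rt$ has $\bar\omega(u)=u$. An example is $\sqrt{1+w^2}\,\sin^2z$ on $\mathbb R^2$. Its gradient is not uniformly continuous. Its Hessian is unbounded on the critical line $z=0$, so it also lies outside the classes of [12].

**Remark 2.** The classical trust-region method replaces Step 4 by $s_k=0$ and $\Delta_{k+1}\in[c_2\|d_k\|,c_3\Delta_k]$. The proof of case (iii) applies to it unchanged and uses only the bound on $P_k$ in (5). For bounded radii, uniform continuity of the gradient in [7] can therefore be weakened to $\bar\omega(u)\to0$.

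## 4. Counterexamples

None of the conditions in Theorem 2(i)–(iii) can be relaxed.

**Theorem 3.** *Fix $c_1,c_2,c_3,\theta,\alpha_1,\alpha_2$. Let $\mathcal M=\mathbb R^2$, $R_x(d)=x+d$ and $\Gamma(x)=1+\|x\|$. Suppose that a modulus $\omega$ violates the smoothness condition in case (i), (ii) or (iii) of Theorem 2. Then there are a function $f\in C^\infty(\mathbb R^2)$ and a run of Algorithm 1 such that:*

*(a) $f$ is bounded below, and $\|\nabla f(x+d)-\nabla f(x)\|\le L\,\omega(\Gamma(x),\|d\|)$ for some $L$, all $x$ and all $\|d\|\le1$;*

*(b) every $\mathcal H_k$ is positive semidefinite, every $d_k$ solves (4) exactly, and (2) holds;*

*(c) $\|\nabla f(x_k)\|=1$ for all $k$.*

*For case (ii) the run obeys Rule (E). For case (iii) it obeys both (E) and (C) and never enters Step 4.*

### 4.1. Construction Settings

Write $x=(z,w)$ and $e_1=(1,0)^\top$, and put $B=c_1/(c_1-1)$. The gradient will equal $e_1$ at every iterate. We call the decrease of $z$ along part of a run its *descent*. Given $m\ge8$, we use two kinds of trial step.

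- A *vertical move* uses $\mathcal H=0$. The solution of (4) is $d=-\Delta e_1$, with predicted reduction $\Delta$.
- An *oblique move* is any $d=(-1/m,b)$ with $\|d\|\le\Delta$. It uses the BFGS-type matrix
$$\mathcal H=m\big(e_1e_1^\top+I-dd^\top/\|d\|^2\big).$$
This matrix is positive definite, with $\|\mathcal H\|\le2m$ and $\mathcal Hd=-e_1$. Hence $d$ solves (4), with predicted reduction $1/(2m)$.

For an objective $z+h(z,w)$, either move is successful if $h$ is no larger at its end than at its start.

To *raise the radius to* $\Lambda\in(1/m,1]$ means to repeat the following while $\Delta<\Lambda$. Make a vertical move if $\Delta\le1/m$, and otherwise the oblique move with $b=(\Delta^2-m^{-2})^{1/2}$. Then replace $\Delta$ by $\min\{c_1\Delta,1\}$. We do this only where $h$ is constant, so these are successful boundary steps. The radii used form a geometric progression below $\Lambda$. Hence $w$ increases by at most $B\Lambda$, and the descent is at most

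$$C\,(1+\log(m\Lambda))/m.\tag{14}$$

Here and below, $C$ denotes constants that depend only on $\omega$ and the parameters of the algorithm.

**Definition 3.** *A trap of strength $A$ consists of:*

- *numbers $r\ge1$, $m\ge Ar$, $t\in(0,1]$ and $\sigma>0$ with $\omega(r,t)\ge\sigma$;*
- *a $C^\infty$ function $h\ge0$ on $\mathbb R^2$;*
- *a finite run on $z+h(z,w)$ whose trial steps are moves with this $m$, starting at the origin with radius $1$ and ending at a point $(z',w')$ with radius $1$.*

*These must satisfy three conditions:*

1. *$\|\nabla h\|\le C\sigma$ and $\|\nabla^2h\|\le C\sigma/t$ everywhere.*
2. *$h(0,0)=0$, $\nabla h=0$ at every iterate, and $h$ vanishes unless $-\frac14\le w\le w'+\frac14$. All iterates and trial points satisfy $-\frac14\le w\le B$.*
3. *The run has at least $m$ iterations and descent at most $CA^{-1/2}$.*

**Lemma 5.** *If traps exist for all $A\ge8c_1$, then there are a function and a run satisfying (a)–(c) of Theorem 3. The run consists of translated traps joined by successful interior steps.*

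**Proof.** Choose traps successively with strengths $A_j\ge\max\{8c_1,4^j,m_{j-1}\}$, where $m_0=1$. Index their data by $j$. Then $m_j$ is nondecreasing.

Start at $(z_0,0)$ with radius $1$. Stage $j$ first makes $\lceil2(r_j+B+2)\rceil$ oblique moves $(-1/m_j,1/2)$, reaching a point $(z_j,w_j)$. It then runs trap $j$, translated to start there. Let $h_j$ be the translated function.

The joining moves have descent at most $Cr_j/m_j\le C/A_j$. The total descent is therefore finite, and we choose $z_0$ to exceed it by $2$. Let $\psi$ be smooth, with $\psi(z)=z$ for $z\ge0$ and $\psi$ constant for $z\le-1$. Define

$$f(z,w)=\psi(z)+\sum_jh_j(z,w).$$

The support of $h_j$ and the points of trap $j$ lie in the strip $S_j=\{w_j-\frac14\le w\le w_j+B+\frac14\}$. These strips are more than one unit apart, and $w_j\ge r_j+2$. Hence $f$ is smooth and bounded below.

By condition 2, the intermediate joining points lie outside all supports, and $\sum_jh_j$ vanishes at the end of every joining move. The joining moves are thus successful interior steps. The whole sequence is a run on $f$, with $\nabla f(x_k)=e_1$ throughout.

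During stage $j$ we have $M_k\le3m_j$. Each stage therefore contributes at least $1/3$ to the series (2).

It remains to check the smoothness bound. Let $\|d\|\le1$. The segment from $x$ to $x+d$ meets at most one strip. If it meets $S_j$, then $\Gamma(x)\ge r_j$. Condition 1, concavity and monotonicity give

$$\|\nabla h_j(x+d)-\nabla h_j(x)\|\le C\sigma_j\min\{1,\|d\|/t_j\}\le C\omega(r_j,\|d\|)\le C\omega(\Gamma(x),\|d\|).$$

Finally, $\psi'$ is Lipschitz, and $\|d\|\le\omega(1,\|d\|)/\omega(1,1)$ by concavity. □

The first two traps use backtracking to collapse the radius. Put $\alpha=\alpha_2$. Fix a smooth $\chi\ge0$ with $\chi(1)=1$ and support in $(\alpha^{1/2},\min\{2,\alpha^{-1/2}\})$. Suppose that

$$0<t<\ell\le\tfrac18,\qquad0<\sigma\le1,\qquad\sigma\ell=1/m.\tag{15}$$

Let $d=(-1/m,-\ell)$, so that $\ell<\|d\|<2\ell$. Let $N\ge1$ be the least integer with $\alpha^N\|d\|\le t$, and define

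$$h(z,w)=\sum_{i=0}^{N-1}2\sigma\alpha^i\ell\;\chi\Big(\frac{-w}{\alpha^i\ell}\Big).\tag{16}$$

The summands have disjoint supports, all contained in $\{-2\ell<w<-\alpha^N\ell\}$. Since $\alpha^i\ell>t/2$ for $i<N$, condition 1 holds.

Take any point with $w=0$ and radius at least $2\ell$, and use $d$ as the trial step. For $i<N$, the step $\alpha^id$ increases $z+h$ by $\sigma\alpha^i\ell$. The step $\alpha^Nd$ decreases it. Backtracking with factor $\alpha$ therefore accepts $\alpha^Nd$, and we take its length, which is at most $t$, as the new radius. We call this iteration a *collapse*. Its descent is at most $1/m$, and $h$ vanishes near every point with $w\ge-\alpha^N\ell$.

### 4.2. Constructions and Results

Fix $A\ge8c_1$. By Lemma 5, it remains to construct a trap in each case. Every trap ends by raising the radius to $1$. By (14), this has descent at most $C(1+\log m)/m\le CA^{-1/2}$.

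#### 4.2.1. Unrestricted Radius Updates

Suppose that $\omega(r,t)/t$ is unbounded. Choose $r$ and $t_*>0$ with $\omega(r,t_*)\ge At_*$. By concavity, $\omega(r,t)\ge At$ for all $t\le t_*$. Take $m\ge Ar$ so large that $t=8/(Am)\le t_*$, and put $\ell=1/8$ and $\sigma=8/m$. Then $\omega(r,t)\ge\sigma$ and (15) holds.

Use the function (16). Perform one collapse, make $\lceil m\rceil$ vertical moves without changing the radius, and raise the radius to $1$. The descent before the last phase is at most $1/m+2mt\le17/A$. All iterates satisfy $-\alpha^N\ell\le w\le B$, so this is a trap.

#### 4.2.2. Updates with Expansion

Suppose that $\bar\omega(u)$ is not $O(u^\nu)$ for any $\nu>0$. Taking $\nu=1/(A+1)$, we find $\sigma\le1/A$ with $\bar\omega(\sigma^{A+1})>\sigma$. Choose $r$ with $\omega(r,\sigma^{A+1}/r)\ge\sigma$, and put

$$t=\sigma^{A+1}/r,\qquad\ell=\sigma/r,\qquad m=r/\sigma^2.$$

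Then $m\ge Ar$ and (15) holds. Again use (16). A *cycle* starts on $w=0$ with radius at least $2\ell$ and has three parts:

1. Perform a collapse.
2. Raise the radius to $2\ell$.
3. Return to $w=0$ by $\lceil2B\rceil$ equal oblique moves.

After part 2 we have $-\alpha^N\ell\le w\le2B\ell$. The moves in part 3 therefore have $|b|\le\ell$ and are successful interior steps. All iterates satisfy $-\alpha^N\ell\le w\le B$. Since $h$ does not depend on $z$, the cycle can be repeated.

Part 2 takes at least $\log(2\ell/t)/\log c_1\ge A\log(1/\sigma)/\log c_1$ iterations. Because $m\ell=1/\sigma$, (14) bounds the descent of a cycle by $C\log(1/\sigma)/m$. Perform

$$\Big\lceil\frac{m\log c_1}{A\log(1/\sigma)}\Big\rceil$$

cycles. Together they have at least $m$ iterations and descent at most $C/A+C\sigma^2\log(1/\sigma)\le2C/A$. Raising the radius to $1$ completes the trap.

Every successful boundary step replaces $\Delta$ by $\min\{c_1\Delta,1\}$. As the steps are exact, the run given by Lemma 5 obeys (E).

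#### 4.2.3. Updates with Expansion and Fixed Contraction

Suppose that $\bar\omega(u)\not\to0$. By monotonicity there is $\sigma>0$, independent of $A$, with $\bar\omega(u)>\sigma$ for all $u$. Choose $r$ such that $t=1/(A^2r)$ satisfies $\omega(r,t)\ge\sigma$. Put $m=Ar$, so that $mt=1/A$.

We first prescribe the run. Along $w=0$, take the steps $-\lambda_ie_1$ with $\lambda_i=\min\{\Delta_i,1/m\}$. Such a step is a vertical move if $\Delta_i\le1/m$, and an oblique move with $b=0$ otherwise. If $\Delta_i\ge t$, mark the iteration and set $\Delta_{i+1}=c_3\Delta_i$. If $\Delta_i<t$, set $\Delta_{i+1}=c_1\Delta_i$.

Continue until the radius first falls below $t$. The descent so far is at most $C(1+\log m)/m$. Continue for $\lceil m\rceil$ more iterations. Their radii stay below $c_1t$, so their descent is at most $2c_1/A$. Finally, raise the radius to $1$, ending at $(z',w')$ with $0\le w'\le B$.

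We now define $h$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Let $z^{(i)}$ be the first coordinate of iterate $i$, and set

$$\varphi(z)=\Big(1-\frac\theta4\Big)\sum_{i\text{ marked}}\lambda_i\,\zeta\Big(\frac{z^{(i)}-z}{\lambda_i}\Big),$$

$$h(z,w)=\varphi(z)\,\zeta(1+4w)\,\zeta\big(1+4(w'-w)\big).$$

The summands of $\varphi$ vary on disjoint intervals, and marked iterations have $\lambda_i\ge t$. The sum of the $\lambda_i$ is bounded by the descent. Hence $0\le\varphi\le C$, $|\varphi'|\le C$ and $|\varphi''|\le C/t$. Since $\sigma$ is fixed, condition 1 follows. The function $h$ is constant near every iterate, and condition 2 holds by construction.

At a marked iteration the actual reduction is $\theta\lambda_i/4$, while the predicted reduction is $\lambda_i$ or $\lambda_i/2$. Thus $0<\rho_i<\theta$, and Step 3 permits the prescribed contraction. Every other iteration leaves $h$ unchanged and is a successful boundary step with full expansion. We have therefore obtained a trap, and the resulting run obeys (E) and never enters Step 4. This completes the proof of Theorem 3. □

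Because the last run never backtracks, the condition $\bar\omega(u)\to0$ is also necessary for the classical method of Remark 2.

The modulus $\omega(r,t)=1/(2-\log t)$ satisfies the condition in case (iii) but not the one in case (ii). Hence there is an objective with uniformly continuous gradient on which the update $\Delta_{k+1}=\|s_k\|$ can prevent convergence, even with exact steps and full expansion. On the same objective, every run that satisfies (2) and uses $\Delta_{k+1}=c_3\Delta_k$ in Step 4 has $\liminf_k\|g_k\|=0$.

## 5. Conclusions

For bounded radii, objectives bounded below, and models satisfying $\sum_k1/M_k=\infty$, we have characterized the moduli for which the backtracking trust-region method guarantees $\liminf_k\|\operatorname{grad}f(x_k)\|=0$. The exact requirement is a uniform Lipschitz bound for unrestricted radius updates, a Hölder bound on $\bar\omega$ under Rule (E), and $\bar\omega(u)\to0$ under Rule (C). Under Rule (T), every modulus is admissible. None of these results needs compactness or a second-order retraction.

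The conclusion remains a lower limit; trust-region methods that accept every decrease can have noncritical accumulation points [17]. Our counterexamples have unbounded iterates and freely chosen model Hessians. We have not determined whether a particular quasi-Newton update can reproduce them, nor what the thresholds become without a cap on the radius.
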